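# LAN property and minimax rates for the jump rate of a mean field system of neurons observed through a single neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ spiking neurons in mean field interaction, of which only one is recorded over a fixed time interval. We prove that this experiment is locally asymptotically normal (LAN) at rate $\sqrt N$, compute its Fisher information $J$, and construct an efficient estimator. Recording a fraction $\rho$ of the neurons gives the information $J+\rho(I-J)$, where $I$ is that of the complete observation. For leaky neurons with reset that start at rest, $J\ge cI$ with $c>0$ independent of the parametrization, and a $\beta$-Hölder spiking rate can be estimated from one neuron at the same minimax rate $N^{-2\beta/(2\beta+1)}$ as from all of them. For uniformly distributed initial potentials the minimax rate becomes $N^{-2\beta/(2\beta+3)}$. The proofs rest on a relative entropy inequality, obtained by running two networks on the same unlabelled spike train.

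**AMS Classification 2020:** 62F12, 62G05, 60G55 (primary); 60K35, 62C20 (secondary).

## 1. Introduction

Networks of spiking neurons in mean field interaction have long been studied through their large population limit (see [4], [5]). Their statistical analysis is more recent. It concerns mainly the function $f$ that gives the spiking rate of a neuron in terms of its membrane potential.

We work with the model of Duarte, Loukianova and Velleret [3]:
$$dX^i_s=b(X^i_s)\,ds+\varphi(X^i_{s-})\,dZ^i_s+\frac1N\sum_{j\ne i}U^j_s\,dZ^j_s,\qquad 1\le i\le N. \tag{1}$$
Here $Z^i$ counts the spikes of neuron $i$ and has intensity $f(X^i_{s-})$. Each spike carries an independent weight $U$ of law $\nu$. The main example is the leaky neuron with reset, $b(x)=-\alpha x$ and $\varphi(x)=-x$.

In [3] all $N$ potentials are observed on $[0,t]$, and the LAN property is proved as $N\to\infty$. An intracellular electrode, however, records one cell. Our question is how much of the information in the network is contained in the potential of a single neuron.

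The mean field limit suggests that there is almost none, since the limit neuron fires only finitely many times. But in (1) every spike of the network leaves a small jump in $X^1$. The recording therefore contains the pooled spike train of the population. It does not say which neuron fired, nor at which potential, and its likelihood is a sum over exponentially many assignments of spikes to neurons.

The closest result we know is due to Duarte, Laxa, Löcherbach and Loukianova [2]. For $\varphi\equiv0$ and a common initial value, they obtain the rate $N^{-2\beta/(2\beta+1)}$ for a kernel estimator. They remark that one potential and the spike times then suffice, because all potentials nearly coincide [2, Remark 2.3]. Resets destroy this property. They also note that applying their estimator to $K\to\infty$ neurons replaces $N$ by $K$ in the rate [2, Remark 2.10]. Complete observation is treated in [7] for fixed $N$ and large $t$, and in [1] for mean field diffusions.

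On the applied side, presynaptic population activity is inferred from one membrane potential in [18]. Parameters are fitted to population signals by an approximate likelihood in [14] and by least squares in [13]. The preservation of LAN under loss of information is studied in [11], and the effect of superposition on Fisher information in [8]. We know of no LAN theorem or minimax rate for the exact law of a single recording of (1).

We first show that this law is essentially governed by the mean firing rate of the limit system, viewed as a function of time (Theorem 2.1). We deduce the LAN property and construct an efficient estimator (Theorems 2.2 and 2.3). For the leaky model we then determine how much is lost by recording only one neuron. The answer depends on the initial law (Theorems 2.4 and 2.5).

Section 2 states the results and Section 3 illustrates them on two explicit cases. Section 4 contains auxiliary estimates. The entropy inequality is proved in Section 5, the LAN property in Section 6, and the results on estimation in Section 7.

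## 2. Model, assumptions and main results

### 2.1. Finite system

Fix $t>0$ and $B>1$. We write $\|\cdot\|_2$ for the norm of $L^2[0,t]$ and $\mu[v]=\int v\,d\mu$. For $v:\mathbb R\to\mathbb R$, put
$$\|v\|_*=\max(\|v\|_\infty,\|v'\|_\infty,\|v'\|_{Lip}),\qquad Dv(x)=v(x+\varphi(x))-v(x).$$
Let $\mathcal R_B$ be the set of continuous rates $g:[0,t]\times\mathbb R\to[1/B,B]$ with $\sup_s\|g_s\|_*\le B$.

**Assumption 1.** The functions $b$ and $\varphi$ have bounded Lipschitz derivatives. The law $\nu$ has a finite fourth moment and $\nu(\{0\})=0$.

We write $m$ for the mean of $\nu$. The *network* $(g,\mu)$ is the system (1) with intensities $g_s(X^i_{s-})$ and i.i.d. initial potentials of law $\mu$. We put $M^i_\tau=Z^i_\tau-\int_0^\tau g_s(X^i_s)ds$.

For $1\le K<N$, the *recording* is $(X^i_s,Z^i_s)_{i\le K,\,s\le t}$. The set of hidden neurons is $H=\{K+1,\dots,N\}$, and $n=N-K$. The statistician knows $N,b,\varphi,\nu$ and the initial law. The recording determines the input received by neuron 1,
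$$Y^1_\tau=X^1_\tau-X^1_0-\int_0^\tau b(X^1_s)ds-\int_0^\tau\varphi(X^1_{s-})dZ^1_s .$$
Since $\nu(\{0\})=0$, it also determines $Z^H=\sum_{i\in H}Z^i$.

### 2.2. Limit system

An *input* is a continuous function $\iota:[0,t]\to[0,B]$. The neuron with rate $g$ and input $\iota$ is the Markov process with generator
$$\mathcal L_sv=(b+m\iota_s)v'+g_sDv .$$
We denote its transition operators by $P_{s,\tau}$.

For an initial law $\mu$ there is a unique input $p$ for which the laws $\bar\mu_s$ of this process satisfy $p_s=\bar\mu_s[g_s]$ (see Section 4.1). We call $p$ the *activity* of $(g,\mu)$. The corresponding process $\bar X$ is the McKean–Vlasov limit of (1). Its spike count is $\bar Z$ and its compensated spike count is $\bar M$.

### 2.3. Main results

We write $\mathrm{KL}$ for relative entropy. For two networks with rates in $\mathcal R_B$, put
$$\varepsilon=\sup_s\|\tilde g_s-g_s\|_*+\|\tilde\mu-\mu\|_{TV}.$$

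**Theorem 2.1.** *Grant Assumption 1 and let $K=1$. Let $\mathbb P_N,\tilde{\mathbb P}_N$ be the laws of the recording in the networks $(g,\mu)$ and $(\tilde g,\tilde\mu)$, and let $p,\tilde p$ be their activities. There is $C=C(t,B,b,\varphi,\nu)$ such that*
$$\mathrm{KL}(\mathbb P_N|\tilde{\mathbb P}_N)\le C\big(N\|p-\tilde p\|_2^2+\varepsilon\big)+\mathrm{KL}(\mu|\tilde\mu).$$

Only the difference of the activities is multiplied by $N$. We now turn to parametric families.

**Assumption 2.** The set $\Theta\subset\mathbb R^d$ is compact with non-empty interior. The rates $f_\theta\in\mathcal R_B$ do not depend on time. The map $\theta\mapsto f_\theta$ is continuously differentiable for $\|\cdot\|_*$ near $\Theta$, with gradient $\dot f_\theta$. The initial law $\mu_0$ does not depend on $\theta$.

Let $\mathbb P^\theta_N$ be the law of the recording. We drop $\theta$ from the limit objects when it is fixed. The Fisher information of the complete observation, found in [3], is
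$$I^\theta=\int_0^t\bar\mu_s\big[\dot f\dot f^{\mathsf T}/f\big]ds .$$
It is the covariance of $S=\int_0^t(\dot f/f)(\bar X_{s-})d\bar M_s$.

For $k\in L^2[0,t]$, let $G_k=\int_0^tk(s)(d\bar Z_s-p_sds)$. Define the covariance operator $\Gamma$ by $\langle k,\Gamma k'\rangle=\mathbb E[G_kG_{k'}]$. It is invertible by Lemma 6.1. Put
$$\dot q_\tau=\bar\mu_\tau[\dot f]+\int_0^\tau\bar\mu_s[\dot f\,DP_{s,\tau}f]\,ds. \tag{2}$$
This is the gradient of the mean firing rate when the input is held fixed. Finally, set
$$k^\theta=\Gamma^{-1}\dot q,\qquad \gamma^\theta(s)=\int_s^tk^\theta(\tau)\,\bar\mu_s[(P_{s,\tau}f)']\,d\tau,\qquad J^\theta=\int_0^tk^\theta(s)\,\dot q_s^{\mathsf T}ds .$$

**Theorem 2.2.** *Grant Assumptions 1 and 2, and suppose $K/N\to\rho\in[0,1]$. The case $K=1$ is included. Let $\theta\in\mathring\Theta$ and $J_\rho=\rho I^\theta+(1-\rho)J^\theta$. Whenever $h_N\to h$, under $\mathbb P_N^\theta$,*
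$$\log\frac{d\mathbb P_N^{\theta+h_N/\sqrt N}}{d\mathbb P_N^\theta}=h^{\mathsf T}\Delta_N-\frac12h^{\mathsf T}J_\rho h+o_{\mathbb P}(1),\qquad \Delta_N\xrightarrow{\ \mathcal L\ }\mathcal N(0,J_\rho),$$
*where*
$$\sqrt N\,\Delta_N=\sum_{i\le K}\int_0^t\frac{\dot f}{f}(X^i_{s-})dM^i_s+\int_0^tk^\theta\,(dZ^H_s-np_sds)-n\int_0^t\gamma^\theta\,(dY^1_s-mp_sds).$$

By (11) below, $J^\theta$ is the covariance of the orthogonal projection of $S$ onto the linear statistics $G_k$. In particular $J^\theta\le I^\theta$. An expression of the form $\langle\dot q,\Gamma^{-1}\dot q\rangle$ is familiar as the information of an optimal linear estimating equation [6]. The theorem says that no other use of the recording does better.

From now on $K=1$ in the statements.

**Assumption 3.** The map $\theta\mapsto p^\theta$ is injective on $\Theta$, and every $J^\theta$ is invertible.

Let $T_j$ be the jump times of $Y^1$ and $U_j/N$ its jumps. Put
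$$\Psi_N(\theta)=\frac1N\sum_j\big(k^\theta(T_j)-U_j\gamma^\theta(T_j)\big)-\int_0^t(k^\theta-m\gamma^\theta)\,p^\theta\,ds .$$
Let $\bar\theta_N$ minimize $\|Z^H/N-\int_0^\cdot p^\theta\|_2$ over $\Theta\cap N^{-1/2}\mathbb Z^d$, and define
$$\hat\theta_N=\bar\theta_N+(J^{\bar\theta_N})^{-1}\Psi_N(\bar\theta_N).$$

**Theorem 2.3.** *Grant Assumptions 1 to 3 and let $\theta\in\mathring\Theta$. For every $A>0$ and every bounded continuous $\psi$,*
$$\sup_{\sqrt N|\theta'-\theta|\le A}\Big|\mathbb E_{\theta'}\psi\big(\sqrt N(\hat\theta_N-\theta')\big)-\int\psi\,d\mathcal N\big(0,(J^\theta)^{-1}\big)\Big|\longrightarrow0 .$$

Thus $\hat\theta_N$ attains Hájek's local asymptotic minimax bound [16, Chapter 8] for bounded continuous subconvex losses. The remaining results concern the main example.

**Assumption 4.** We have $b(x)=-\alpha x$ with $\alpha\ge0$, $\varphi(x)=-x$ and $m>0$. The law $\mu_0$ is uniform on $[0,x_0]$, where $x_0=0$ means $\mu_0=\delta_0$.

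**Theorem 2.4.** *Grant Assumptions 1, 2 and 4 with $x_0=0$. There is $c=c(t,B,\alpha,\nu)>0$ such that*
$$cI^\theta\le J^\theta\le I^\theta\qquad\text{for all }\theta\in\Theta .$$
*Moreover, $p^{\theta'}=p^\theta$ implies $\int_0^t\bar\mu^\theta_s[|f_{\theta'}-f_\theta|]ds=0$.*

For a network started at rest, Assumption 3 therefore follows from the non-degeneracy and identifiability conditions imposed on the complete observation in [3, Assumptions 6 and 7]. The sigmoid family of [3] is covered when $\nu$ is carried by $(0,\infty)$. Indeed, the potentials then stay non-negative, so the rate may be modified on $(-\infty,0)$ to be bounded below.

For the nonparametric problem, fix $\beta\ge2$ and $\lambda\in(1/B,B)$. Let $\|f\|_{C^\beta}$ be the maximum of the sup norms of the derivatives of order $<\beta$ and of the Hölder constant of the last of them. Define
$$\mathcal H=\{f:\mathbb R\to[1/B,B]\ :\ \|f\|_{C^\beta}\le B,\ f=\lambda\text{ on }[0,x_0)\}.$$
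The last condition says that the initial potentials lie in a range where neurons fire at a known baseline rate. It is empty if $x_0=0$. Fix a level $x_1$ with
$$0<x_1-x_0\le t\,(m/B-\alpha x_1). \tag{3}$$
This ensures that $x_1$ is reached before time $t$ for every $f\in\mathcal H$.

**Theorem 2.5.** *Grant Assumptions 1 and 4, and (3). With the infimum taken over estimators based on the recording of one neuron,*
$$\inf_{\hat f}\sup_{f\in\mathcal H}\mathbb E_f\int_{x_0}^{x_1}(\hat f-f)^2dx\ \asymp\ \begin{cases}N^{-2\beta/(2\beta+1)}&\text{if }x_0=0,\\[2pt] N^{-2\beta/(2\beta+3)}&\text{if }x_0>0.\end{cases}$$
*If $x_0=0$, the order is the same when all $N$ neurons are recorded.*

## 3. Two explicit illustrations

### 3.1. Perturbations of a constant rate

At a parameter where $f_\theta\equiv\lambda$, the process $\bar Z$ is Poisson and $\Gamma=\lambda\,\mathrm{Id}$. For $d=1$ this gives
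$$I=\frac1\lambda\int_0^t\bar\mu_s[\dot f^2]\,ds,\qquad J=\frac1\lambda\int_0^t\bar\mu_s[\dot f]^2\,ds .$$
The loss $I-J$ is thus governed by the variance of $\dot f$ across the population.

Take $\dot f(x)=\cos(jx)$ under Assumption 4 and let $j\to\infty$. If $x_0>0$, then $\bar\mu_s$ has a density and $J/I\to0$. If $x_0=0$, the neurons that have not yet fired form a moving atom of mass $e^{-\lambda s}$, and $J/I\to(1-e^{-2\lambda t})/(2\lambda t)$. This atom accounts for the difference between the two rates of Theorem 2.5.

### 3.2. A network at equilibrium

Take $b,\varphi,m$ as in Assumption 4 and fix a number $p>0$. Put
$$x(r)=mp\int_0^re^{-\alpha v}dv,\qquad \Sigma_f(r)=\exp\Big(-\int_0^rf(x(v))dv\Big).$$
If $p\int_0^\infty\Sigma_f=1$, then $p\Sigma_f(r)dr$ is the stationary law of the time since the last spike. Its image $\mu^f$ under $x(\cdot)$ is stationary for $\bar X$, with constant activity $p$.

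Let $f,\tilde f\in\mathcal R_B$ both satisfy this single scalar constraint. Then $\mathrm{KL}(\mu^f|\mu^{\tilde f})\le\int_0^\infty pe^{-r/B}Br\,dr<\infty$. By Theorem 2.1, the recordings of $(f,\mu^f)$ and $(\tilde f,\mu^{\tilde f})$ have relative entropy bounded in $N$. No test can then separate them with error probabilities tending to zero. On a fixed time interval, it is the transient that reveals the shape of $f$.

## 4. Auxiliary results

In Sections 4 and 5, constants $C,c>0$ depend only on $t,B,b,\varphi,\nu$. The same holds in Lemmas 6.1 and 7.1(i). Elsewhere they may depend on the fixed data of the statement, but never on $N$.

### 4.1. The limit neuron

**Lemma 4.1.** *Let $\|v\|_*<\infty$ and $v_s=P_{s,\tau}v$. Then $\|v_s\|_*\le C\|v\|_*$, the map $(s,x)\mapsto v_s(x)$ is $C^1$, and $(\partial_s+\mathcal L_s)v_s=0$.*

*Let $\mu_s,\tilde\mu_s$ be the laws of two neurons with rates and inputs $(g,\iota)$ and $(\tilde g,\tilde\iota)$, and let $\tilde v_s=\tilde P_{s,\tau}v$. Then*
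$$(\tilde\mu_\tau-\mu_\tau)[v]=(\tilde\mu_0-\mu_0)[\tilde v_0]+\int_0^\tau\mu_s\big[(\tilde g_s-g_s)D\tilde v_s+m(\tilde\iota_s-\iota_s)\tilde v_s'\big]ds. \tag{4}$$

*Proof.* Let $\Phi_{s,r}$ be the flow of $b+m\iota$, and consider the equation
$$v_s=v\circ\Phi_{s,\tau}+\int_s^\tau(g_rDv_r)\circ\Phi_{s,r}\,dr .$$
Composition with $\Phi_{s,r}$, multiplication by $g_r$ and the operator $D$ are bounded for $\|\cdot\|_*$. Hence the Picard series converges to a jointly continuous solution with $\|v_s\|_*\le C\|v\|_*$.

Since the $v_s'$ are uniformly Lipschitz, $v_s'(x)$ is also jointly continuous. Differentiating along the flow gives the $C^1$ property and the backward equation. Itô's formula then identifies $v_s$ with $P_{s,\tau}v$. Applying Itô's formula to $\tilde v_s$ along the first neuron gives (4). ∎

By (4), an iterate of the map $\iota\mapsto(\mu_s[g_s])_{s\le t}$ is a contraction. This gives the existence and uniqueness of the activity. With Dirac initial laws, (4) also gives
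$$\|\tilde P_{s,\tau}v-P_{s,\tau}v\|_\infty\le C\|v\|_*\big(\|\tilde g-g\|_\infty+\|\tilde\iota-\iota\|_\infty\big). \tag{5}$$

Now take two networks $(g,\mu)$ and $(\tilde g,\tilde\mu)$, with activities $p$ and $\tilde p$. Let $\tilde P$ correspond to the rate $\tilde g$ and to the input $p$ of the *first* network. Put $q_\tau=\tilde\mu[\tilde P_{0,\tau}\tilde g_\tau]-p_\tau$. By (4),
$$q_\tau=(\tilde\mu-\mu)[\tilde P_{0,\tau}\tilde g_\tau]+\int_0^\tau\bar\mu_s\big[(\tilde g_s-g_s)D\tilde P_{s,\tau}\tilde g_\tau\big]ds+\bar\mu_\tau[\tilde g_\tau-g_\tau]. \tag{6}$$
Changing only the input in (4) gives $|\tilde p_\tau-p_\tau-q_\tau|\le C\int_0^\tau|\tilde p-p|$. By Grönwall's lemma,
$$c\|q\|_2\le\|\tilde p-p\|_2\le C\|q\|_2,\qquad\|\tilde p-p\|_\infty\le C\varepsilon. \tag{7}$$

### 4.2. Fluctuations of the finite system

Consider the network $(g,\mu)$, and let $\mathcal L_s$ have input $p$. Let $NY_s$ be the sum of the weights of all spikes up to time $s$, and put
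$$\xi_s=\frac1N\sum_{i\le N}g_s(X^i_s)-p_s .$$
Then $dY_s-mp_sds=m\xi_sds+dM^Y_s$, where $M^Y$ is a martingale with $d\langle M^Y\rangle_s\le C\,ds/N$.

Let $v$ be $C^1$ in $(s,x)$ with $\sup_s\|v_s\|_*\le C$. Itô's formula reads
$$\begin{aligned}v_\tau(X^i_\tau)-v_0(X^i_0)={}&\int_0^\tau(\partial_s+\mathcal L_s)v_s(X^i_s)ds+\int_0^\tau Dv_s(X^i_{s-})dM^i_s\\&+\int_0^\tau v_s'(X^i_{s-})(dY_s-mp_sds)+R^i_\tau .\end{aligned} \tag{8}$$
A spike of weight $U$ contributes at most $C|U|/N$ to $R^i$ if it is emitted by $i$, and at most $CU^2/N^2$ otherwise. The total spiking rate is at most $NB$, so $\mathbb E(\sum_i|R^i_\tau|)^2\le C$.

**Lemma 4.2.** *We have $\mathbb E\xi_\tau^2\le C/N$. For every deterministic $A\subset\{1,\dots,N\}$,*
$$\mathbb E\Big|\sum_{i\in A}\big(v(X^i_\tau)-\bar\mu_\tau[v]\big)\Big|^2\le C|A|\,\|v\|_*^2 .$$
*If $v$ is only bounded and Lipschitz, this sum divided by $N$ tends to $0$ in $L^2$.*

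*Proof.* Let $\|v\|_*\le1$ and $A\neq\emptyset$. Sum (8) over $A$ with $v_s=P_{s,\tau}v$, and note that $\mu[v_0]=\bar\mu_\tau[v]$. The initial values are independent and the $M^i$ are orthogonal. The second moment is therefore at most
$$C\Big(|A|+|A|^2\int_0^\tau\mathbb E\xi_s^2\,ds\Big).$$
Taking $A=\{1,\dots,N\}$ and $v=g_\tau/B$, Grönwall's lemma gives the first claim, and hence the second. The third follows by mollifying $v$. ∎

## 5. Proof of the entropy inequality

For use in Section 6, we allow the recorded and the hidden neurons of the second network to differ.

**Proposition 5.1.** *Let $g,\hat g,\tilde g\in\mathcal R_B$, and let $\mathbb P_N$ be the law of the recording in the network $(g,\mu)$. Let $\mathbb Q_N$ be its law when the recorded neurons have rate and initial law $(\hat g,\hat\mu)$, and the hidden ones $(\tilde g,\tilde\mu)$. With $q$ as in (6),*
$$\mathrm{KL}(\mathbb P_N|\mathbb Q_N)\le C\big(n\|q\|_2^2+\varepsilon\big)+K\big(C\|\hat g-g\|_\infty^2+\mathrm{KL}(\mu|\hat\mu)\big).$$

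The proof follows the discrepancies between two configurations, as in the basic coupling of particle systems [12]. Here the two networks share every spike time and every weight. They may disagree only on which hidden neuron fired.

*Proof.* **Step 1: construction.** Give each $i\in H$ a second potential $\tilde X^i$, which follows the drift $b$ between spikes. The pairs $(X^i_0,\tilde X^i_0)$ are i.i.d. maximal couplings of $\mu$ and $\tilde\mu$. Put
$$\Lambda_s=\sum_Hg_s(X^i_s),\qquad\tilde\Lambda_s=\sum_H\tilde g_s(\tilde X^i_s),\qquad\zeta_s=\tilde\Lambda_s-\Lambda_s .$$
Under $\mathbf P$, the recorded neurons start independently with law $\mu$, and there are two kinds of events.

- A recorded neuron $j$ fires at rate $g_s(X^j_{s-})$ and jumps by $\varphi$. All other potentials, including the $\tilde X^i$, receive $U/N$.
- A hidden spike occurs at rate $\Lambda_{s-}$. A pair $(l,\tilde l)\in H^2$ is drawn from a maximal coupling of the laws $g_s(X^i_{s-})/\Lambda_{s-}$ and $\tilde g_s(\tilde X^i_{s-})/\tilde\Lambda_{s-}$. The potentials $X^l$ and $\tilde X^{\tilde l}$ jump by $\varphi$. All others receive $U/N$.

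Define $\mathbf Q$ in the same way, except that the recorded neurons use $(\hat g,\hat\mu)$ and hidden spikes occur at rate $\tilde\Lambda_{s-}$.

Under $\mathbf P$, the $X^i$ form the first network. Under $\mathbf Q$, the recorded neurons and the $\tilde X^i$ form the second. Hence $\mathrm{KL}(\mathbb P_N|\mathbb Q_N)\le\mathrm{KL}(\mathbf P|\mathbf Q)$.

The conditional law of the marks $(l,\tilde l,U)$ is the same under both measures. We use the likelihood formula for marked point processes [9, Section III.5], the inequality $x\log(x/y)-x+y\le(x-y)^2/y$, and the bound $\tilde\Lambda\ge n/B$. They give
$$\mathrm{KL}(\mathbf P|\mathbf Q)\le K\big(\mathrm{KL}(\mu|\hat\mu)+Bt\|\hat g-g\|^2_\infty\big)+\frac Bn\int_0^t\mathbb E\zeta_s^2\,ds. \tag{9}$$
Here and in the rest of the proof, expectations are under $\mathbf P$.

**Step 2: discrepancies.** Let $\mathcal D_s=\{i\in H:X^i_s\ne\tilde X^i_s\}$ and $e_s=|\mathcal D_s|$. Call a hidden spike *irregular* unless $l=\tilde l\notin\mathcal D_{s-}$. Only irregular spikes increase $e$, and by at most $2$.

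The total variation distance between the two laws of the labels is at most
$$\Lambda^{-1}\sum_H|g(X^i)-\tilde g(\tilde X^i)|\le(Be+n\varepsilon)/\Lambda .$$
So irregular spikes occur at rate at most $2Be_s+n\varepsilon$. If $\mathcal M$ denotes their compensated count, then
$$e_\tau\le e_0+2\int_0^\tau(2Be_s+n\varepsilon)ds+2\mathcal M_\tau .$$

The variable $e_0$ is binomial with mean at most $n\varepsilon$. Grönwall's lemma gives $\mathbb Ee_s\le Cn\varepsilon$. By Doob's inequality, $\Xi=|e_0-\mathbb Ee_0|+\sup_s|\mathcal M_s|$ then satisfies $\mathbb E\Xi^2\le Cn\varepsilon$. Applied pathwise, Grönwall's lemma gives $e_s\le C(n\varepsilon+\Xi)$. Since $\xi$ and $\varepsilon$ are bounded and $\mathbb E\xi_s^2\le C/N$, we obtain
$$\mathbb Ee_s\le Cn\varepsilon,\qquad\mathbb E[e_s^2\xi_s^2]\le Cn\varepsilon. \tag{10}$$

**Step 3: the difference of the intensities.** Put
$$\eta_s[v]=\sum_H\big(v(\tilde X^i_s)-v(X^i_s)\big),\qquad\text{so that}\qquad|\eta_s[v]|\le2\|v\|_\infty e_s .$$
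Fix $\tau$ and let $v_s=\tilde P_{s,\tau}\tilde g_\tau$, as in (6). Write $\delta_Uv=v(\cdot+U/N)-v$. At a spike of weight $U$, the process $\eta_s[v_s]$ jumps by
$$\eta_{s-}[\delta_Uv_s]+\mathbf 1_{\rm hidden}\Big\{(Dv_s-\delta_Uv_s)(\tilde X^{\tilde l}_{s-})-(Dv_s-\delta_Uv_s)(X^l_{s-})\Big\}.$$
The braces vanish unless the spike is irregular. The jump is therefore at most $C(e_{s-}|U|/N+\mathbf 1_{\rm irregular})$ in absolute value. Since $e_s\le N$, the compensated sum of the jumps has second moment at most
$$C\int_0^t\mathbb E\big[e_s^2/N+e_s+n\varepsilon\big]ds\le Cn\varepsilon .$$

The total spiking rate is $N(p_s+\xi_s)$. By Taylor's formula, the compensator of the jumps has density
$$m(p_s+\xi_s)\eta_s[v_s']+\frac{\Lambda_s}{\tilde\Lambda_s}\sum_H(\tilde g_sDv_s)(\tilde X^i_s)-\sum_H(g_sDv_s)(X^i_s)+O\Big(\frac{e_s+n\varepsilon}N\Big).$$
Replacing $\Lambda_s/\tilde\Lambda_s$ by $1$ costs at most $C|\zeta_s|$. The difference of the two sums then equals
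$$\eta_s[\tilde g_sDv_s]+\sum_H\big((\tilde g_s-g_s)Dv_s\big)(X^i_s).$$

Between spikes, $\eta_s[v_s]$ has derivative $\eta_s[\partial_sv_s+bv_s']$. By the backward equation, this cancels $\eta_s[mp_sv_s'+\tilde g_sDv_s]$. By (10), the term $m\xi_s\eta_s[v_s']$ and the $O$-term have second moments at most $Cn\varepsilon$. Since $\zeta_\tau=\eta_\tau[\tilde g_\tau]+\sum_H(\tilde g_\tau-g_\tau)(X^i_\tau)$, we get
$$\zeta_\tau=\eta_0[v_0]+\int_0^\tau\sum_H\big((\tilde g_s-g_s)Dv_s\big)(X^i_s)\,ds+\sum_H(\tilde g_\tau-g_\tau)(X^i_\tau)+\mathcal E_\tau,$$
where $\mathbb E\mathcal E_\tau^2\le Cn\varepsilon+C\int_0^\tau\mathbb E\zeta_s^2ds$.

**Step 4: conclusion.** The variable $\eta_0[v_0]$ has mean $n(\tilde\mu-\mu)[v_0]$ and variance at most $Cn\varepsilon$. By Lemma 4.2, each sum over $H$ may be replaced by $n$ times the corresponding integral under $\bar\mu$, with mean square error at most $Cn\varepsilon^2$. By (6), the three deterministic terms add up to $nq_\tau$. Thus
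$$\mathbb E\zeta_\tau^2\le C(n^2q_\tau^2+n\varepsilon)+C\int_0^\tau\mathbb E\zeta_s^2ds .$$
Grönwall's lemma gives $\int_0^t\mathbb E\zeta_s^2ds\le C(n^2\|q\|_2^2+n\varepsilon)$. Inserting this in (9) ends the proof. ∎

*Proof of Theorem 2.1.* Take $K=1$ and $(\hat g,\hat\mu)=(\tilde g,\tilde\mu)$, and use (7). ∎

## 6. Proof of the LAN property

### 6.1. Linear statistics of the limit spike train

Fix $\theta$. For $k\in L^2[0,t]$, put
$$u^k_s=\int_s^tk(\tau)P_{s,\tau}f\,d\tau,\qquad z^k=u^k_0-\mu_0[u^k_0],\qquad a^k_s=k(s)+Du^k_s .$$
Note that $\mu_0[u_0^k]=\int_0^t kp$. If $k$ is continuous, then $(\partial_s+\mathcal L_s)u^k_s=-k(s)f$ and $u^k_t=0$. Itô's formula gives
$$G_k=z^k(\bar X_0)+\int_0^ta^k_s(\bar X_{s-})d\bar M_s ,$$
and this extends to all $k\in L^2$ by density.

For a bounded $z$ with $\mu_0[z]=0$, and a function $a$ with $\int_0^t\|a_s\|_\infty^2ds<\infty$, define
$$\mathcal A(z,a)(\tau)=\mu_0[zP_{0,\tau}f]+\int_0^\tau\bar\mu_s[a_sf\,DP_{s,\tau}f]\,ds+\bar\mu_\tau[a_\tau f].$$
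The Itô isometry and Fubini's theorem give
$$\mathbb E\Big[G_k\Big(z(\bar X_0)+\int_0^ta_s(\bar X_{s-})d\bar M_s\Big)\Big]=\int_0^tk\,\mathcal A(z,a)\,d\tau. \tag{11}$$
In particular $\Gamma k=\mathcal A(z^k,a^k)$. Also $\dot q=\mathcal A(0,\dot f/f)$, so $\mathbb E[G_kS]=\int_0^t k\dot q$.

**Lemma 6.1.** *We have $c\|k\|_2^2\le\langle k,\Gamma k\rangle\le C\|k\|_2^2$, and $k^\theta$ is continuous on $[0,t]$.*

*Proof.* We have
$$\langle k,\Gamma k\rangle=\mu_0[(z^k)^2]+\int_0^t\bar\mu_s[(a^k_s)^2f]\,ds, \tag{12}$$
which gives the upper bound. Let $y(s)=\bar\mu_s[a^k_s]$. Then $|k(s)|\le|y(s)|+C\int_s^t|k|$, so $\|k\|_2\le C\|y\|_2$ by Grönwall's lemma. By Jensen's inequality, $\|y\|_2^2\le B\langle k,\Gamma k\rangle$. This gives the lower bound.

By dominated convergence in the formula for $\mathcal A$, the function $\dot q$ is continuous, and so is $\Gamma k-pk$ for every $k\in L^2$. Hence $pk^\theta$ is continuous. Finally, $p$ is continuous and at least $1/B$. ∎

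### 6.2. Proof of Theorem 2.2

Let $\theta_N=\theta+h_N/\sqrt N$ and $\kappa=h^{\mathsf T}k^\theta$. Write $u,z,a$ for $u^\kappa,z^\kappa,a^\kappa$.

We introduce an auxiliary network. Its recorded neurons have rate $f_{\theta_N}$ and initial law $\mu_0$. Its hidden neurons have
$$\tilde g_s=f\,(1+a_s/\sqrt N),\qquad\tilde\mu=(1+z/\sqrt N)\,\mu_0 .$$
For large $N$, $\tilde g\in\mathcal R_{2B}$ and $\tilde\mu$ is a probability measure. Let $\mathbb Q_N$ be the law of its recording. We show that $\mathbb Q_N$ is close to $\mathbb P_N^{\theta_N}$, and that the likelihood ratio of the *whole* auxiliary network is asymptotically a function of the recording.

**Step 1: comparison of the recordings.** Apply Proposition 5.1 with $g=\hat g=f_{\theta_N}$ and $\mu=\hat\mu=\mu_0$. Then $\varepsilon=O(N^{-1/2})$, and
$$\sqrt N(\tilde g_s-f_{\theta_N})\to a_sf-h^{\mathsf T}\dot f$$
in $\|\cdot\|_*$, uniformly in $s$. By (5) and (7), we may pass to the limit in (6). Uniformly on $[0,t]$,
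$$\sqrt N\,q\longrightarrow\mathcal A(z,a)-h^{\mathsf T}\dot q=\Gamma\kappa-h^{\mathsf T}\dot q=0 .$$
By Pinsker's inequality, $\|\mathbb P_N^{\theta_N}-\mathbb Q_N\|_{TV}\to0$.

**Step 2: the complete likelihood ratio.** Let $L_N$ be the likelihood ratio of the auxiliary network with respect to the network $(f,\mu_0)$, when all initial values, spikes and weights are observed. Put $a^i=a$ for $i\in H$, and $a^i=\sqrt N(f_{\theta_N}/f-1)$ for $i\le K$. Then
$$\log L_N=\sum_H\log\Big(1+\frac{z(X^i_0)}{\sqrt N}\Big)+\sum_{i\le N}\int_0^t\Big[\log\Big(1+\frac{a^i_s(X^i_{s-})}{\sqrt N}\Big)dZ^i_s-\frac{(a^i_sf)(X^i_s)}{\sqrt N}ds\Big].$$
All these functions are bounded, and $a^i\to h^{\mathsf T}\dot f/f$ uniformly for $i\le K$. Define
$$S_N=\frac1{\sqrt N}\Big[\sum_{i\le K}\int_0^t\frac{h^{\mathsf T}\dot f}{f}(X^i_{s-})dM^i_s+\sum_HG^i\Big],\qquad G^i=z(X^i_0)+\int_0^ta_s(X^i_{s-})dM^i_s .$$

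View $S_N$ as the terminal value of a martingale whose first increments are the $z(X_0^i)/\sqrt N$. Its jumps are $O(N^{-1/2})$. By Lemma 4.2 and (12), its predictable bracket converges in probability to
$$\rho\,h^{\mathsf T}I^\theta h+(1-\rho)\langle\kappa,\Gamma\kappa\rangle=h^{\mathsf T}J_\rho h .$$
Its quadratic variation differs from the bracket by $O_{\mathbb P}(N^{-1/2})$. Taylor's formula and the martingale central limit theorem [9, Section VIII.3] give
$$\log L_N=S_N-\tfrac12h^{\mathsf T}J_\rho h+o_{\mathbb P}(1),\qquad S_N\xrightarrow{\ \mathcal L\ }\mathcal N(0,h^{\mathsf T}J_\rho h). \tag{13}$$

**Step 3: $S_N$ is asymptotically observable.** Apply (8) to $u$ and sum over $H$. This gives
$$\sum_HG^i=\int_0^t\kappa\,(dZ^H_s-np_sds)-\int_0^t\sum_Hu_s'(X^i_{s-})\,(dY_s-mp_sds)+O_{\mathbb P}(1).$$
We have $\bar\mu_s[u_s']=h^{\mathsf T}\gamma^\theta(s)$. By Lemma 4.2, the bounded process
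$$\phi_s=\frac1N\sum_H\big(u_s'(X^i_{s-})-\bar\mu_s[u_s']\big)$$
tends to $0$ in $L^2$ for each $s$. The decomposition of $Y$ in Section 4.2 and the bound $\mathbb E\xi_s^2\le C/N$ give
$$\sqrt N\,\mathbb E\Big|\int_0^t\phi_s(dY_s-mp_sds)\Big|\le C\Big(\int_0^t\mathbb E\phi_s^2ds\Big)^{1/2}\longrightarrow0 .$$
Finally, $Y-Y^1$ has total variation $O_{\mathbb P}(1/N)$. Hence $S_N=h^{\mathsf T}\Delta_N+o_{\mathbb P}(1)$. Since $h$ is arbitrary, (13) gives the limit law of $\Delta_N$.

**Step 4: conditioning.** Let $\mathcal G_N$ be the $\sigma$-field of the recording, and put
$$L_N'=\exp\big(h^{\mathsf T}\Delta_N-\tfrac12h^{\mathsf T}J_\rho h\big).$$
The variables $L_N'$ are tight and $\mathcal G_N$-measurable, and $L_N-L_N'\to0$ in probability. The $L_N$ have mean one and converge in law to a variable of mean one, so they are uniformly integrable. For $A>0$,
$$\mathbb E\big|\mathbb E[L_N|\mathcal G_N]-L_N'\wedge A\big|\le\mathbb E|L_N\wedge A-L_N'\wedge A|+\mathbb E(L_N-A)^+ .$$
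Letting $N\to\infty$ and then $A\to\infty$, we obtain
$$d\mathbb Q_N/d\mathbb P_N^\theta=\mathbb E[L_N|\mathcal G_N]=L_N'+o_{\mathbb P}(1).$$
By Step 1, the same holds for $d\mathbb P_N^{\theta_N}/d\mathbb P_N^\theta$. Since $\log L_N'$ is tight, we may take logarithms. ∎

## 7. Estimation from a single neuron

### 7.1. Proof of Theorem 2.3

We use Le Cam's one-step method with a discretized initial estimator [16, Section 5.7].

**Continuity.** By (5) and (7), $p^\theta$ and $P^\theta_{s,\tau}f_\theta$ are continuous in $\theta$ for the sup norm, uniformly in $s,\tau$. The same holds for $(P^\theta_{s,\tau}f_\theta)'$, by the inequality $\|v'\|^2_\infty\le4\|v\|_\infty\|v'\|_{Lip}$. By (5) and mollification, $\bar\mu_s^\theta$ is continuous in $\theta$ for the bounded Lipschitz distance, uniformly in $s$.

It follows from (12) that $\Gamma$ is continuous in operator norm, and from (2) that $\dot q$ is continuous in $L^2$. By Lemma 6.1, $k^\theta$ and $\gamma^\theta$ are continuous in $L^2$, and $J^\theta$ is continuous.

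**Differentiability.** Fix $\theta$ and define the Volterra operator
$$\mathcal V\phi(\tau)=\int_0^\tau\bar\mu_s[(P_{s,\tau}f)']\,\phi(s)\,ds,$$
so that $\gamma^\theta=\mathcal V^*k^\theta$. With $w=f_{\theta'}-f_\theta$, formula (4) gives
$$p^{\theta'}_\tau-p^\theta_\tau=\bar\mu^{\theta'}_\tau[w]+\int_0^\tau\bar\mu_s^{\theta'}\big[wDP_{s,\tau}f+m(p^{\theta'}_s-p^\theta_s)(P_{s,\tau}f)'\big]ds .$$
Hence, uniformly on $[0,t]$,
$$(\mathrm{Id}-m\mathcal V)(p^{\theta'}-p^\theta)=\dot q^{\mathsf T}(\theta'-\theta)+o(|\theta'-\theta|). \tag{14}$$

**The initial estimator.** The operator $\mathrm{Id}-m\mathcal V$ is invertible. Since $J^\theta$ is invertible, (14) shows that $\theta'\mapsto p^{\theta'}$ has an injective derivative at $\theta$. By Assumption 3 and compactness,
$$\Big\|\int_0^\cdot(p^{\theta'}-p^\theta)\Big\|_2\ge c|\theta'-\theta|\qquad\text{for all }\theta'\in\Theta .$$
For deterministic $k$ and $\gamma$, Lemma 4.2 and the Itô isometry give
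$$\mathbb E_\theta\Big|\int_0^tk\Big(\frac{dZ^H_s}N-p^\theta_sds\Big)\Big|^2+\mathbb E_\theta\Big|\int_0^t\gamma\,(dY^1_s-mp^\theta_sds)\Big|^2\le\frac CN\big(\|k\|_2^2+\|\gamma\|_2^2\big). \tag{15}$$
In particular, $\|Z^H/N-\int_0^\cdot p^\theta\|_2=O_{\mathbb P}(N^{-1/2})$. The grid contains a point within $CN^{-1/2}$ of $\theta$, so $\sqrt N(\bar\theta_N-\theta)$ is tight.

**The correction.** Let $\theta_N=\theta+O(N^{-1/2})$ be deterministic. Apply (15) to $k^{\theta_N}-k^\theta$ and $\gamma^{\theta_N}-\gamma^\theta$, and then use (14). This gives
$$\begin{aligned}\Psi_N(\theta_N)-\Psi_N(\theta)&=-\int_0^t(k^{\theta_N}-m\gamma^{\theta_N})(p^{\theta_N}-p^\theta)\,ds+o_{\mathbb P}(N^{-1/2})\\&=-J^\theta(\theta_N-\theta)+o_{\mathbb P}(N^{-1/2}).\end{aligned}$$
A ball of radius $AN^{-1/2}$ contains a bounded number of grid points, so the expansion also holds at $\bar\theta_N$. For $K=1$ we have $\sqrt N\Psi_N(\theta)=\Delta_N+o_{\mathbb P}(1)$. Therefore
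$$\sqrt N(\hat\theta_N-\theta)=(J^\theta)^{-1}\Delta_N+o_{\mathbb P}(1).$$
By Theorem 2.2 and Le Cam's third lemma, $\sqrt N(\hat\theta_N-\theta_N)$ converges in law to $\mathcal N(0,(J^\theta)^{-1})$ under $\theta_N=\theta+h_N/\sqrt N$, whenever $h_N$ converges. Uniformity follows by extracting subsequences. ∎

### 7.2. Recovering the rate from the activity

From now on Assumption 4 holds, and $f\in\mathcal R_B$ does not depend on time. The flow is
$$\Phi_{r,s}(x)=e^{-\alpha(s-r)}x+m\int_r^se^{-\alpha(s-v)}p_v\,dv .$$
Put $V_s=\Phi_{0,s}(0)$ and $F_s=\Phi_{0,s}(x_0)$. Then $0\le V_s\le F_s\le\bar x:=x_0+mBt$.

We decompose $\bar\mu_s$ according to the last spike, as in the classical population equation [5]. This spike falls in $dr$ with probability $p_r\exp(-\int_r^sf(\Phi_{r,v}(0))dv)\,dr$. Moreover,
$$\partial_r\Phi_{r,s}(0)=-me^{-\alpha(s-r)}p_r\in[-C,-c].$$
Hence $\bar\mu_s$ has a density $\pi_s$ on $(0,V_s)$, given by
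$$\pi_s(\Phi_{r,s}(0))=\frac1m\exp\Big(\alpha(s-r)-\int_r^sf(\Phi_{r,v}(0))dv\Big).$$

If $x_0=0$, the rest of $\bar\mu_s$ is an atom at $V_s$ of mass at least $e^{-Bt}$. If $x_0>0$, the rest has a density on $(V_s,F_s)$, given by
$$\pi_s(\Phi_{0,s}(x))=\frac1{x_0}\exp\Big(\alpha s-\int_0^sf(\Phi_{0,v}(x))dv\Big).$$
On each of the two intervals, $\pi_s$ takes values in $[c,C]$ and is $C$-Lipschitz, uniformly in $s$ and $f$.

**Lemma 7.1.** *Let $w$ be bounded and continuous, and put $W(x)=\int_0^xw$. Suppose that*
$$q_\tau=\bar\mu_\tau[w]+\int_0^\tau\bar\mu_s[w\,v_{s,\tau}]\,ds,\qquad\text{with }\|v_{s,\tau}\|_*\le C .$$

*(i) If $x_0=0$, then $\|q\|_2\le C\sup_{[0,\bar x]}|w|$ and*
$$\int_0^t\bar\mu_s[w^2]\,ds+\int_0^{\max V}w^2dx\le C\|q\|_2^2 .$$

*(ii) If $x_0>0$, then $\|q\|_2\le C\sup_{[0,\bar x]}|W|$. If moreover $w=0$ on $[0,x_0]$ and (3) holds, then*
$$\int_0^{x_1}W^2dx\le C\|q\|_2^2 .$$

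*Proof.* (i) The first bound is immediate. Let $y(s)=|w(V_s)|$. For $j=1,2$,
$$\int_0^{V_s}|w|^jdx=\int_0^sy(r)^jV_r'\,dr\le C\int_0^sy^j .$$
Separating the atom from the density, we get
$$e^{-Bt}y(\tau)\le|q_\tau|+C\int_0^\tau y .$$
Grönwall's lemma gives $\|y\|_2\le C\|q\|_2$. By the case $j=2$ above, both integrals in the statement are at most $C\|y\|_2^2$.

(ii) Integrate by parts on $(0,V_s)$ and on $(V_s,F_s)$. For $\|v\|_*\le C$,
$$\bar\mu_s[wv]=\pi_s(F_s-)\,v(F_s)\,W(F_s)+O\Big(|W(V_s)|+\int_0^{F_s}|W|\Big).$$
This gives the first bound.

By (3), $F$ first reaches $x_1$ at some time $t_1\le t$. On $[0,t_1]$ we have $V'\ge F'\ge m/B-\alpha x_1>0$. For $\tau\le t_1$, the integrals of $|W(F_s)|$ and $|W(V_s)|$ over $[0,\tau]$ are therefore at most $C\int_0^{F_\tau}|W|$. Hence
$$c|W(F_\tau)|\le|q_\tau|+C|W(V_\tau)|+C\int_0^{F_\tau}|W| .$$

Put $E(x)=\int_0^xW^2$ and $\delta=e^{-\alpha t}x_0$. Then $V_\tau\le F_\tau-\delta$, and $E=0$ on $[0,x_0]$. Square the last inequality, integrate in $\tau$ and change variables. For $x\in[x_0,x_1]$,
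$$E(x)\le C\|q\|_2^2+CE(x-\delta)+C\int_{x_0}^xE .$$
Since $E$ is non-decreasing, Grönwall's lemma gives $E(x)\le C(\|q\|_2^2+E(x-\delta))$. At most $\lceil x_1/\delta\rceil$ iterations bring the argument into $[0,x_0]$, which proves the claim. ∎

*Proof of Theorem 2.4.* Apply Lemma 7.1(i) to (2), with $w=h^{\mathsf T}\dot f$. Together with Lemma 6.1, it gives
$$h^{\mathsf T}I^\theta h\le B\int_0^t\bar\mu_s[w^2]ds\le C\|h^{\mathsf T}\dot q\|_2^2\le C\,h^{\mathsf T}J^\theta h .$$
The inequality $J^\theta\le I^\theta$ follows from (11). If $p^{\theta'}=p^\theta$, then $q=0$ by (7). The last claim follows from Lemma 7.1(i), applied to (6) with $w=f_{\theta'}-f_\theta$. ∎

### 7.3. Proof of Theorem 2.5

Put $\sigma=\mathbf 1_{\{x_0>0\}}$ and $\ell=N^{-1/(2\beta+2\sigma+1)}$. We must show that the minimax risk is of order $\ell^{2\beta}$.

Write $p^f$ for the activity of $(f,\mu_0)$. For $f,g\in\mathcal H$, let $w_0=g-f$ and $w_1=\int_0^\cdot(g-f)$. If $x_0=0$, condition (3) implies $\max V\ge x_1$. In both cases, (6), (7) and Lemma 7.1 therefore give
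$$c\,\|w_\sigma\|_{L^2[0,x_1]}\le\|p^g-p^f\|_2\le C\sup_{[0,\bar x]}|w_\sigma|. \tag{16}$$

**Upper bound.** A bounded subset of $C^{\beta+\sigma}[0,\bar x]$ has a $\delta$-net for the sup norm of log-cardinality $O(\delta^{-1/(\beta+\sigma)})$ ([10], [17, Theorem 2.7.1]). Take $\delta=\ell^{\beta+\sigma}$. By (16), there is a set $\mathcal H_N\subset\mathcal H$ with $\log|\mathcal H_N|\le C/\ell$ such that each $f\in\mathcal H$ has some $g_0\in\mathcal H_N$ with $\|p^{g_0}-p^f\|_2\le C\ell^{\beta+\sigma}$.

Let $\hat f$ minimize over $g\in\mathcal H_N$ the least squares contrast
$$\|p^g\|_2^2-\frac2N\int_0^tp^g_s\,dZ^H_s .$$
Put $k_g=p^g-p^{g_0}$ and $M^H=\sum_HM^i$, and let $\Lambda\le NB$ be the intensity of $Z^H$. Comparing the contrast at $\hat f$ and at $g_0$ gives
$$\|k_{\hat f}\|_2^2\le\frac2N\int_0^tk_{\hat f}\,dM^H+\frac14\|k_{\hat f}\|_2^2+4\|\Lambda/N-p^{g_0}\|_2^2. \tag{17}$$

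Set $Q_g=\int_0^tk_g\,dM^H-N\|k_g\|_2^2/8$. We have $|k_g|\le B$, and $e^x-1-x\le x^2$ for $|x|\le1$. The exponential martingale of $Z^H$ then gives $\mathbb E\exp(Q_g/(8B))\le1$. By Jensen's inequality, $\mathbb E\max_gQ_g\le8B\log|\mathcal H_N|$. By Lemma 4.2, $\mathbb E\|\Lambda/N-p^f\|_2^2\le C/N$. Inserting both bounds in (17), we find
$$\mathbb E\|p^{\hat f}-p^f\|_2^2\le C\Big(\ell^{2\beta+2\sigma}+\frac1{N\ell}\Big)\le C\ell^{2\beta+2\sigma}.$$
For $\sigma=0$, the upper bound now follows from (16).

For $\sigma=1$, take $g=\hat f$ in (16), and cut $[0,x_1]$ into intervals of length between $\ell/2$ and $\ell$. On each of them, a Taylor polynomial $\Pi$ of $w_1$ satisfies
$$|w_1-\Pi|\le C\ell^{\beta+1},\qquad|w_0-\Pi'|\le C\ell^\beta,\qquad\|\Pi'\|_{L^2}\le C\ell^{-1}\|\Pi\|_{L^2}.$$
Summing over the intervals gives
$$\int_0^{x_1}w_0^2\le C\Big(\ell^{-2}\int_0^{x_1}w_1^2+\ell^{2\beta}\Big).$$
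By (16), the right-hand side has expectation at most $C\ell^{2\beta}$.

**Lower bound.** Let $\chi\not\equiv0$ be smooth and supported in $(0,1)$, with $\int\chi=0$. Put $j_0=\lfloor(x_1-x_0)/\ell\rfloor$. For $\omega\in\{0,1\}^{j_0}$, define
$$f_\omega(x)=\lambda+c_0\ell^\beta\sum_{j=0}^{j_0-1}\omega_j\,\chi\Big(\frac{x-x_0}\ell-j\Big).$$
These functions belong to $\mathcal H$ if $c_0$ is small.

By the Varshamov–Gilbert lemma [15, Lemma 2.9], there are at least $2^{j_0/8}$ vectors $\omega$, including $0$, at mutual Hamming distances at least $j_0/8$. The corresponding rates are at squared $L^2[x_0,x_1]$ distances at least $cc_0^2\ell^{2\beta}$.

Since $\int\chi=0$, the primitive of $f_\omega-\lambda$ is bounded by $Cc_0\ell^{\beta+1}$. Theorem 2.1 and (16) give
$$\mathrm{KL}\big(\mathbb P_N^{f_\omega}\big|\mathbb P_N^{f_0}\big)\le C\big(Nc_0^2\ell^{2\beta+2\sigma}+1\big)\le C(c_0^2j_0+1).$$
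For small $c_0$ and large $N$, this is less than one sixteenth of the logarithm of the number of hypotheses. By [15, Theorem 2.5], every estimator then has squared error at least $c\ell^{2\beta}$ with probability bounded below, under one of these hypotheses.

When all neurons are recorded, the relative entropy is at most $NBt\|f_\omega-\lambda\|_\infty^2\le CNc_0^2\ell^{2\beta}$. For $\sigma=0$ this is the bound just used, which proves the last claim. ∎
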